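# Efficient Completeness of Invariant Geometric MPNNs: Highly Connected Graphs Are Universally Rigid at Random Positions

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant message-passing networks see a geometric graph only through its edge lengths. Sverdlov and Dym showed that they identify generic inputs exactly on generically globally rigid graphs. That guarantee bounds neither the time nor the precision needed to extract the geometry, and realizing a graph from its edge lengths is NP-hard in general.

We prove that for random inputs, polylogarithmic connectivity removes both difficulties. Place the nodes of any $\lceil\log n\rceil^{80}$-connected graph independently and uniformly in a cube of fixed dimension. With high probability, the edge lengths determine all distances, even among configurations in arbitrary dimension, and errors grow by at most a polynomial factor. A semidefinite program therefore recovers the geometry from $O(\log n)$ bits per edge, and a one-layer invariant network is complete with a polynomial-time readout. No cliques, expansion or randomness of the graph are assumed. The result extends to smoothed inputs, and it fails for some graphs of connectivity $\Omega(\log n/\log\log n)$.

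## 1 Introduction

Geometric graph neural networks can be divided by their hidden features. Equivariant networks (E-GGNNs) pass vectors, so they can assemble a connected graph by adding displacements along paths. Invariant networks (I-GGNNs) receive only edge lengths. Sverdlov and Dym [2], in work that forms Chapter 3 of the thesis [1], proved that a maximally expressive I-GGNN identifies generic inputs precisely when the graph is generically globally rigid. By a theorem of Villányi [3], every $d(d+1)$-connected graph has this property in $\mathbb R^d$.

These results show that the lengths contain the geometry, but not that a network of reasonable size can use it. Even to predict the distance between two non-adjacent nodes, the readout faces the graph realization problem, which is NP-hard in the worst case [4].

**Question 1.** On which graphs can an I-GGNN recover the geometry in polynomial time?

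The thesis also argues that separation should be quantitative, since a network cannot use a distinction smaller than its numerical error. It pursues this for combinatorial message passing, while its geometric results remain qualitative.

**Question 2.** Can the recovery be stable, with a polynomial condition number?

The recovery guarantees we know of in dimension $d\ge2$ rely on special structure, such as overlapping cliques, a trilateration order, randomly sampled edges or a large spectral gap. We show that for random positions, vertex connectivity alone gives a positive answer to both questions.

**Contributions.**

- Every polylogarithmically connected graph is universally rigid at random positions, with a polynomial error bound (Theorem 3.1). This remains true when most nodes are placed by an adversary (Theorem 3.2).
- On these graphs, a one-layer I-GGNN reconstructs its input in polynomial time and with logarithmic precision (Corollary 4.1).
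- The connectivity required for universal rigidity is optimal up to the exponent of the logarithm (Theorem 5.1).

**Appendix.** Appendix A discusses related work. Appendix B contains the full proofs.

## 2 Setup: Invariant Networks and Universal Rigidity

**Geometric graphs.** A geometric graph is a simple graph $G=(V,E)$ with positions $X=(x_v)_{v\in V}$ in $\mathbb R^d$. The graph is *$k$-connected* if it has more than $k$ nodes and deleting fewer than $k$ nodes cannot disconnect it. The dimension $d$ is fixed. The letters $c,C$ denote positive constants depending only on $d$, and $n$ is assumed large in terms of $d$. Our reference distribution $\nu$ is uniform on $[-\sqrt3,\sqrt3]^d$.

**I-GGNNs.** As in [2], a layer updates each node from the multiset of pairs (neighbor feature, edge length). A readout is then applied to the multiset of node features.

**Universal rigidity.** Let $Y=(y_v)$ be a second configuration, in a Euclidean space of any dimension. Put
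$$\Delta_{uv}=|y_u-y_v|^2-|x_u-x_v|^2 .$$
For a set $F$ of pairs, let $\operatorname{err}(F)=\max_{uv\in F}|\Delta_{uv}|$. For $U\subseteq V$, write $\operatorname{err}(U)$ for $\operatorname{err}(U\times U)$.

The geometric graph is *universally rigid* if $\operatorname{err}(E)=0$ implies $\operatorname{err}(V)=0$ for every $Y$. Global rigidity asks this only for $Y$ in $\mathbb R^d$. Allowing every dimension makes the set of competing Gram matrices convex, which is why universal rigidity leads to algorithms [5].

## 3 Universal Rigidity of Highly Connected Graphs

**Theorem 3.1.** *Let $G$ be a $\lceil\log n\rceil^{80}$-connected graph with at most $n$ nodes, and draw the positions independently from $\nu$. With probability at least $1-e^{-c\log^2n}$, every configuration $Y$ in every dimension satisfies*
$$\operatorname{err}(V)\le n^{C}\operatorname{err}(E).$$
*In particular, $(G,X)$ is universally rigid.*

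*Proof idea.* We maintain a partition of $V$ into parts whose internal distances are controlled. Connectivity yields either many pairs of parts that can be merged directly, or an expander whose nodes are parts and single vertices.

On such an expander we give the edge $uv$ the weight $1+\langle x_u,x_v\rangle$. The resulting energy is positive up to a small error, but the weights are not in equilibrium. To correct them, we split the edges into two classes and let each class cancel the imbalance of the other. Independence makes every single correction small. We obtain a positive semidefinite stress that merges the parts.

The error grows polynomially in the size of the expander, and the part grows by a polynomially related factor. The total loss is therefore polynomial in $n$. ∎

Randomness cannot be replaced by genericity. A complete bipartite graph with large sides is not universally rigid when a quadric strictly separates its sides [9], and this is an open condition. A small amount of randomness suffices, however.

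**Theorem 3.2.** *Let $0<\alpha\le1$, and let $G$ be a $C\alpha^{-2}\lceil\log n\rceil^{80}$-connected graph with $n$ nodes. Select each node independently with probability $\alpha$, and draw the selected positions independently from $\nu$. With probability at least $1-e^{-c\log^2 n}$, for all positions of the other nodes and all $Y$,*
$$\operatorname{err}(V)\le n^{C}\big(1+\max_v|x_v|\big)^3\operatorname{err}(E).$$

This covers independent positions whose laws dominate $\alpha\nu$. An example is an arbitrary configuration in a fixed ball, perturbed by Gaussian noise of fixed variance.

## 4 Building an Efficiently Complete I-GGNN

Given approximate squared lengths $m_{uv}$, consider the semidefinite program
$$\text{minimize }\max_{uv\in E}|Z_{uu}+Z_{vv}-2Z_{uv}-m_{uv}|\quad\text{over } Z\succeq0,\ \operatorname{tr}Z\le4dn. \tag{SDP}$$
The program does not need the partitions or expanders used in its analysis.

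**Corollary 4.1.** *For $0<\xi<1$, there is a one-layer I-GGNN that reads $O(\log(n/\xi))$ bits of each edge length, runs in time polynomial in $n$ and $\log(1/\xi)$, and has the following property. For $G$ and $X$ as in Theorem 3.1, with probability at least $1-n^{-10}$, it outputs the adjacency matrix and all squared distances within error $\xi$, under a common relabeling of the nodes.*

Coordinates, up to a rigid motion, follow by factoring the centered Gram matrix. The readout can then evaluate any polynomial-time invariant model on the reconstruction. On these inputs, equivariant features thus give no superpolynomial advantage in approximating an invariant target whose Lipschitz constant is at most $2^{\operatorname{poly}(n)}$.

## 5 How Much Connectivity Is Needed

Constant connectivity suffices for generic global rigidity [3]. It does not suffice for Theorem 3.1.

**Theorem 5.1.** *There are $\lfloor c\log n/\log\log n\rfloor$-connected graphs with $n$ nodes which, at independent $\nu$-distributed positions, fail to be universally rigid with probability tending to one.*

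*Proof idea.* Attach many small bipartite graphs to a clique. In one of them the points happen to cluster, and that subgraph can then be lifted into extra dimensions. ∎

## 6 Limitations and Future Work

The exponent $80$ is not optimized, so the guarantee is asymptotic. The true threshold for universal rigidity remains open. So does polynomial-time recovery, by some other method, at constant connectivity.

As in the definition of generic identification in [2], the graph is fixed before the positions are drawn. Nearest-neighbor graphs computed from the final positions are therefore not covered.

# Appendix

## A Related Work

**Generic rigidity.** Villányi [3] proved generic global rigidity at connectivity $d(d+1)$. Recent results for expanders and random graphs [15, 16] also concern generic rigidity and realizations in a fixed dimension. These properties do not by themselves give a recovery algorithm. On the line, lattice reduction recovers random configurations from high-precision lengths [17].

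**Universal rigidity.** Positive semidefinite stress certificates are due to Connelly [6], and Gortler and Thurston [7] proved them necessary at generic positions. The closest result for general graphs is that of Connelly, Gortler and Theran [8]: every generically globally rigid graph has *some* generic universally rigid placement. Theorem 3.1 shows that, at polylogarithmic connectivity, all but a vanishing fraction of placements are universally rigid.

**Convex recovery.** So and Ye [5] related semidefinite localization to uniqueness in all dimensions. Javanmard and Montanari [10] proved stable recovery for random geometric graphs, using their overlapping cliques. Lemma B.3 follows their use of a stress for normal errors and infinitesimal rigidity for tangential errors. Matrix and distance completion guarantees are known for randomly sampled pairs [11, 12, 13] and for patterns with a large spectral gap [14].

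**Borrowed techniques.** Equilibrium conditions on rigid bodies come from body-bar theory; see [18]. Correcting a certificate with independent samples is in the spirit of Gross's golfing scheme [12]. Extracting an expander by maximizing a density is an idea of Komlós and Szemerédi [19]. Using expander pieces to restore exact balance is analogous to Eulerian sparsification [20]. Our star rounds are the usual random-mate contraction of parallel connectivity algorithms.

## B Proofs

### B.1 Conventions and two tools

Put $r=d+1$, $\phi_v=(1,x_v)$ and $P_v=\phi_v\phi_v^\top$. Matrices carry the Frobenius norm. Under $\nu$,
$$\mathbb EP_v=I,\qquad 1\le|\phi_v|\le C,\qquad \mathbb E(\phi_v^\top M\phi_v)^2\ge c|M|^2\quad\text{for symmetric }M. \tag{1}$$
The last bound holds by compactness, since a nonzero polynomial cannot vanish on a cube. Set
$$\ell=\lceil\log n\rceil,\quad L=\ell^{11},\quad K=\ell^{34},\quad \gamma=\frac1{128\ell^2},\quad \varepsilon=\frac{\ell}{\sqrt L}.$$
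Then $\varepsilon/\gamma=o(\gamma)$. An event is *likely* if it fails with probability at most $n^Ce^{-c\ell^2}$. We will intersect only polynomially many likely events.

**Lemma B.1.** *Let $Q_a$ be independent random quadratic forms on a space of dimension at most $n^C$. Let $N_a,N$ be deterministic positive semidefinite forms with $|Q_a|\le N_a\le\rho N$ and $\sum_aN_a\le N$. Then it is likely that*
$$\Big|\sum_a(Q_a-\mathbb EQ_a)\Big|\le\ell\sqrt\rho\,N.$$

*Proof.* Factor out the kernel of $N$ and normalize $N=I$. The matrix $Z_a$ of $Q_a-\mathbb EQ_a$ equals $N_a^{1/2}T_aN_a^{1/2}$, where $T_a$ has operator norm at most $2$. Hence $Z_a^2\preceq4\rho N_a$.

The matrix Hoeffding inequality [21, Theorem 1.3] states that independent centered symmetric $D\times D$ matrices with deterministic bounds $Z_a^2\preceq B_a$ satisfy
$$\Pr\Big[\lambda_{\max}\Big(\sum Z_a\Big)\ge t\Big]\le D\exp\Big(-\frac{t^2}{8\|\sum B_a\|_{\rm op}}\Big).$$
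Apply it to $\pm Z_a$ with $t=\ell\sqrt\rho$. ∎

Call a nonempty set $W$ of nodes in the cube an *anchor* if $\sum_{w\in W}P_w\succeq c_0|W|I$. The constant $c_0\le1/2$ is fixed in Lemma B.4. By Lemma B.1, any fixed set of at least $\ell^3$ independent $\nu$-points is likely an anchor.

**Lemma B.2.** *If $W$ is an anchor, then for all nodes $u,v$,*
$$|\Delta_{uv}|\le C|\phi_u||\phi_v|\operatorname{err}\big((W\cup\{u,v\})\times W\big).$$

*Proof.* Call the error on the right $\delta$. Write $\phi_u=\sum_W\lambda_w\phi_w$, with $\lambda_w=\phi_w^\top(\sum_WP_{w'})^{-1}\phi_u$. Then $\|\lambda\|_1\le C|\phi_u|$. Put $a=\mathbf 1_u-\lambda$, and define $b$ from $v$ in the same way.

Both $a$ and $b$ annihilate constants and the coordinates of $X$. Thus
$$a^\top\Delta b=-2\Big\langle\sum a_wy_w,\sum b_wy_w\Big\rangle,$$
and likewise for the pairs $(a,a)$ and $(b,b)$. By Cauchy–Schwarz,
$$|a^\top\Delta b|\le|a^\top\Delta a|^{1/2}|b^\top\Delta b|^{1/2}\le C|\phi_u||\phi_v|\delta.$$
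The difference $a^\top\Delta b-\Delta_{uv}$ involves only pairs controlled by $\delta$, and obeys the same bound. ∎

Suppose $A,B$ lie in the cube, and $U$ contains sets $W\subseteq A$ and $W'\subseteq B$, each of which is an anchor or the whole set. Lemma B.2 controls $A\times W'$ through $W$, and then $A\times B$ through $W'$. Therefore
$$\operatorname{err}(A\cup B)\le C\max\{\operatorname{err}(A),\operatorname{err}(B),\operatorname{err}(U)\}. \tag{2}$$

### B.2 Certificates for merging

A *linkage* is a bipartite multigraph with *senders* $i\in I$ and *receivers* $j\in J$. Each node $h$ has a set of *ports* $U_h\subseteq V$. These sets are disjoint, with union $U$. Each linkage edge $e=ij$ is a distinct edge $uv$ of $G$, with $u\in U_i$ and $v\in U_j$. In sums over $e$, the letters $i,j,u,v$ always have this meaning. A node with one port is a *point*.

A *field* $S$ assigns a skew-symmetric $r\times r$ matrix $S_h$ to each node. Its strain on $e$ is
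$$a_e(S)=\phi_u^\top(S_i-S_j)\phi_v.$$

Let $\mathcal F\subseteq\mathbb R^U$ consist of the functions of the form $f_w=\langle g_h,\phi_w\rangle$ on each $U_h$. We make $g_h$ unique by taking it in the span of $\{\phi_w:w\in U_h\}$. For edge weights $\omega$, define
$$\mathcal E_\omega(f)=\sum_e\omega_e\big[f_u\langle g_i,\phi_v\rangle-2f_uf_v+f_v\langle g_j,\phi_u\rangle\big].$$

**Lemma B.3.** *Let $\Gamma\ge2$. Suppose that the ports lie in the cube, their vectors $\phi_w$ span $\mathbb R^r$, and the following hold.*

1. *$|U|\le\Gamma$ and $|\omega_e|\le\Gamma$. Each node is a point or satisfies $\sum_{U_h}P_w\succeq I/\Gamma$.*
2. *$\sum_e\omega_ea_e(S)=0$ for every field $S$.*
3. *$\mathcal E_\omega(f)\ge|f|^2/\Gamma$ on a subspace of $\mathcal F$ of codimension at most $r$.*
4. *For every field $S$ there is a skew matrix $S_0$ with $|(S_h-S_0)\phi_w|\le\Gamma\max_e|a_e(S)|$ for all $h$ and $w\in U_h$.*

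*If $Y$ has error at most $\delta$ on the linkage edges and within each $U_h$, then $\operatorname{err}(U)\le\Gamma^C\delta$.*

*Proof.* **The stress.** Let $\Phi_h$ have rows $\phi_w^\top$, $w\in U_h$. Let $F_h$ have rows $\sum_{e=ww'}\omega_e\phi_{w'}^\top$. By condition 2, $M_h=\Phi_h^\top F_h$ is symmetric. With $+$ denoting the pseudoinverse, put
$$\Omega_h=F_h\Phi_h^++(F_h\Phi_h^+)^\top-(\Phi_h^+)^\top M_h\Phi_h^++\tau(I-\Phi_h\Phi_h^+).$$
Then $\Omega_h\Phi_h=F_h$. For a point this follows because symmetry of $M_h$ makes $F_h$ a multiple of $\Phi_h$. Otherwise it follows from $\Phi_h^+\Phi_h=I$.

Let $\Omega$ be the symmetric matrix with diagonal blocks $\Omega_h$, entries $-\omega_e$ on linkage edges, and zeros elsewhere. It annihilates the $r$-dimensional space $\mathcal A$ of affine functions of $X$. On $\mathcal F$, its quadratic form is $\mathcal E_\omega$. The subspace in condition 3 is therefore a complement of $\mathcal A$ in $\mathcal F$, and
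$$f^\top\Omega f\ge\operatorname{dist}(f,\mathcal A)^2/\Gamma\qquad(f\in\mathcal F).$$
For $f_1\in\mathcal F\cap\mathcal A^\perp$ and $f_2\perp\mathcal F$, the form at $f_1+f_2$ is at least
$$|f_1|^2/\Gamma-2\Gamma^C|f_1||f_2|+(\tau-\Gamma^C)|f_2|^2.$$
Taking $\tau$ to be a large enough fixed power of $\Gamma$ gives $f^\top\Omega f\ge\operatorname{dist}(f,\mathcal A)^2/(2\Gamma)$ for all $f\in\mathbb R^U$.

**Normal errors.** Call a quantity *small* if it is at most $\Gamma^C\delta$ in norm. The sum of the form $\Omega$ over the coordinates of $Y$ equals $-\frac12\sum\Omega_{uv}\Delta_{uv}$, which is small. Hence $y_w=Tx_w+b+\zeta_w$ for a linear map $T$ and a vector $b$, with $\sum|\zeta_w|^2$ small. For all $u,v\in U$,
$$\Delta_{uv}=H_{uv}+|\zeta_u-\zeta_v|^2,\qquad H_{uv}=\langle x_u-x_v,\sigma_u-\sigma_v\rangle,$$
where $\sigma_w=(T^\top T-I)x_w+2T^\top\zeta_w$. Thus $H$ is small on linkage edges and within each $U_h$.

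**Tangential errors.** Put $\psi_w=(-\langle x_w,\sigma_w\rangle,\sigma_w)$. Then $\psi_w\perp\phi_w$ and
$$H_{uv}=-\langle\psi_u,\phi_v\rangle-\langle\psi_v,\phi_u\rangle.$$
We claim that there is a field with $\psi_w-S_h\phi_w$ small on each $U_h$. At a point, orthogonality allows equality. At another node, let $\Psi$ have rows $\psi_w^\top$ and put $B=\Phi_h^+\Psi$. The matrix $\Psi\Phi_h^\top+\Phi_h\Psi^\top$ is small. Multiplying by $(\Phi_h^+)^\top$ on the right, and then by $\Phi_h^+$ on the left, shows that $\Psi+\Phi_hB^\top$ and $B+B^\top$ are small. So $S_h=(B^\top-B)/2$ works.

For $u\in U_h$ and $v\in U_{h'}$, it follows that $H_{uv}-\phi_u^\top(S_h-S_{h'})\phi_v$ is small. In particular, all strains are small. Condition 4 now makes $H_{uv}$ small for every pair. ∎

**Lemma B.4.** *Let $A,B$ be fixed disjoint sets joined by a matching of $\ell^3$ edges. It is likely that, for all $Y$,*
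$$\operatorname{err}(A\cup B)\le C\max\{\operatorname{err}(A),\operatorname{err}(B),\operatorname{err}(E)\}.$$

*Proof.* For $r^2$ matching edges, the matrices $\phi_u\phi_v^\top$ almost surely form a basis of $\mathbb R^{r\times r}$, since their determinant is a nonzero polynomial. For a small constant $c$, with probability at least $1/2$ these edges satisfy
$$\sum_e(\phi_u^\top M\phi_v)^2\ge c|M|^2\quad\text{for all }M.$$
Splitting the matching into independent blocks of size $r^2$, it is likely that some block has this property.

The two endpoint sets of this block are anchors, which fixes $c_0$. Use them as the two nodes of a linkage. Choose bounded weights with $\sum\omega_e\phi_u\phi_v^\top=I$. Condition 2 of Lemma B.3 holds, and $\mathcal E_\omega=|g_1-g_2|^2$. Condition 3 holds on the subspace $g_1+g_2=0$. Condition 4 follows from the displayed inequality. Apply Lemma B.3 with constant $\Gamma$, and then (2). ∎

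### B.3 Expanding linkages have certificates

Call a linkage node a *body* if each of its ports meets exactly one linkage edge. Write $d_h$ for the degree of node $h$. A *scaffold* is a linkage without parallel edges that has the following properties.

- On each side, either all nodes are points or all are bodies. All degrees are at least $L$.
- If the senders are points, then $d_i\le\ell^3L$ and $d_j\ge K$.
- Every real function $z$ on the nodes satisfies
$$\sum_e(z_i-z_j)^2\ge\gamma\min_b\sum_hd_h(z_h-b)^2. \tag{3}$$

**Lemma B.5.** *For a fixed scaffold, it is likely that every $Y$ with error at most $\delta$ on its edges and within its port sets satisfies $\operatorname{err}(U)\le|U|^C\delta$.*

*Proof.* We verify Lemma B.3 with $\Gamma=|U|^C$. Note that $|U|\ge L\ge1/\gamma$. All body port sets, and $U$ itself, are likely anchors.

**Step 1: the receiving ports.** Expose their positions, and suppose that the receiving bodies are anchors. For each receiver $j$, each $e\ni j$ and each $g\in\mathbb R^r$,
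$$\langle g,\phi_v\rangle^2\le\frac C{d_j}\sum_{e'\ni j}\langle g,\phi_{v(e')}\rangle^2. \tag{4}$$
If $g$ lies in the span of the port vectors of $j$, the same bound holds with $|g|^2$ on the left.

For body senders put $c_e=1$. For point senders, we can likely choose $c_e\in[1/2,2]$, depending only on the receiving ports, such that
$$\sum_{e\ni i}c_eP_v=d_iI. \tag{5}$$
Indeed, the $d_i\ge L$ receiving ports here are distinct. By (1) and Lemma B.1, the operator $\mathcal T(M)=d_i^{-1}\sum_{e\ni i}\langle P_v,M\rangle P_v$ on symmetric matrices likely has a bounded inverse. Also, $R=I-d_i^{-1}\sum_{e\ni i}P_v$ likely has norm $O(\varepsilon)$. Take $c_e=1+\langle P_v,\mathcal T^{-1}R\rangle$.

Next, it is likely that all vectors $z_i,g_j\in\mathbb R^r$ satisfy
$$\sum_e\langle z_i-g_j,\phi_v\rangle^2\ge c\gamma\Big(\sum_id_i|z_i-\bar z|^2+\sum_e\langle g_j-\bar z,\phi_v\rangle^2\Big), \tag{6}$$
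where $\bar z=\sum d_iz_i/\sum d_i$. By the triangle inequality it suffices to obtain the first term on the right. Both sides are unchanged by a common translation of all the vectors.

Suppose the receivers are bodies. The summands on the left are independent, with means $|z_i-g_j|^2$, and are bounded by $C(|z_i|^2+|g_j|^2)$. Lemma B.1 with $\rho=O(1/L)$ bounds the deviation by
$$C\varepsilon\Big(\sum d_i|z_i|^2+\sum d_j|g_j|^2\Big).$$
Subtract the degree-weighted mean of all the vectors and apply (3).

Suppose the receivers are points. Let $\bar z_j$ be the average of $z_i$ over the neighbors of $j$. The left side of (6) is at least $\sum_jQ_j(z)$, where
$$Q_j(z)=\sum_{e\ni j}\langle z_i-\bar z_j,\phi_v\rangle^2.$$
These forms are independent. As there are no parallel edges,
$$Q_j\le C\sum_{e\ni j}|z_i|^2\le\frac CL\sum_id_i|z_i|^2.$$
When $\bar z=0$, their means sum to at least $\gamma\sum d_i|z_i|^2$ by (3). Lemma B.1 again gives (6).

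From now on, condition on receiving positions with these properties.

**Step 2: each half of the scaffold is infinitesimally rigid.** Give each sending port an independent uniform label $\beta_u\in\{1,2\}$. Let $E_b$ be the set of edges whose sending port has label $b$. For a field, define
$$\|S\|^2=\sum_e|S_j\phi_v|^2+\begin{cases}\sum_id_i|S_i|^2&\text{for body senders},\\0&\text{for point senders},\end{cases}$$
and let $[S]=\min_{S_0}\|S-S_0\|$, where $S_0$ ranges over constant fields. Applying (6) row by row gives
$$\sum_e|(S_i-S_j)\phi_v|^2\ge c\gamma[S]^2. \tag{7}$$
We claim that it is likely that, for $b=1,2$ and all fields,
$$\sum_{e\in E_b}a_e(S)^2\ge c\gamma[S]^2. \tag{8}$$
Both sides ignore constant fields, so we may assume $\|S\|=[S]$.

For body senders, the forms $\mathbf 1_{\beta_u=b}\,a_e(S)^2$ are independent, with means $\frac12|(S_i-S_j)\phi_v|^2$. By (4),
$$a_e(S)^2\le C(|S_i|^2+|S_j\phi_v|^2)\le\frac CL\|S\|^2. \tag{9}$$
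Lemma B.1 and (7) give (8).

For point senders, consider the following quadratic forms in the receiver matrices:
$$Q_i(S)=\min_{S_i}\sum_{e\ni i}a_e(S)^2.$$
They are independent. Taking $S_i=0$ and using (4),
$$Q_i(S)\le C\sum_{e\ni i}|S_j\phi_v|^2\le\frac CK\|S\|^2. \tag{10}$$
To bound their means from below, put
$$B_i=d_i^{-1}\sum_{e\ni i}c_eS_jP_v,\qquad \rho_e=(S_j-B_i)\phi_v.$$
By (5), $\sum_{e\ni i}c_e\rho_e\phi_v^\top=0$. Hence every skew $S_i$ satisfies
$$\begin{aligned}\sum_{e\ni i}c_ea_e(S)^2&=d_i|(S_i-B_i)^\top\phi_u|^2+\sum_{e\ni i}c_e\langle\phi_u,\rho_e\rangle^2\\&\ge c\,d_i(\phi_u^\top B_i\phi_u)^2+\sum_{e\ni i}c_e\langle\phi_u,\rho_e\rangle^2.\end{aligned}$$
Take expectations and use (1) and (5):
$$\mathbb EQ_i\ge c\Big(d_i|B_i^{\rm sym}|^2+\sum_{e\ni i}c_e|\rho_e|^2\Big)=c\sum_{e\ni i}c_e|(S_j-B_i^{\rm skew})\phi_v|^2.$$
Apply (7) with sender matrices $B_i^{\rm skew}$ to get $\sum_i\mathbb EQ_i\ge c\gamma[S]^2$. Lemma B.1, applied to $\mathbf 1_{\beta_u=b}Q_i$, gives (8).

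Inequality (8) implies condition 4 of Lemma B.3 at all receivers and at body senders. At a point sender,
$$\phi_u^\top(S_i-S_0)\phi_v=a_e(S)+\phi_u^\top(S_j-S_0)\phi_v.$$
Together with (5), this bounds $(S_i-S_0)\phi_u$ as well.

**Step 3: exact equilibrium.** Start from the weights $\omega^0_e=c_e\langle\phi_u,\phi_v\rangle$. The imbalance of a sending port $u$ is the functional
$$R_u(S)=\sum_{e\ni u}\omega_e^0a_e(S).$$
For every fixed field, skew-symmetry gives
$$\mathbb ER_u(S)=\sum_{e\ni u}c_e\,\phi_v^\top(S_i-S_j)\phi_v=0. \tag{11}$$
For a point sender, $R_u$ does not depend on $S_i$, because by (5) its contribution is $d_i\phi_u^\top S_i\phi_u=0$. Consequently,
$$|R_u(S)|^2\le\begin{cases}C(|S_i|^2+|S_j\phi_v|^2)&\text{for body senders},\\ C\ell^3L\sum_{e\ni u}|S_j\phi_v|^2&\text{for point senders}.\end{cases} \tag{12}$$

Let $\mathcal H$ be the space of fields modulo $\{S:[S]=0\}$, with Hilbert norm $[\cdot]$. It depends only on the receiving positions. Each $R_u$ is a functional on $\mathcal H$.

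We cancel the imbalance of $E_1$ using $E_2$. For body senders, let $\Pi$ be the identity on $\mathbb R^{E_2}$. For point senders, let $\Pi$ be the orthogonal projection whose kernel consists of the strains of fields supported on senders. It acts separately on the edges of each sender. Define
$$\mathsf A:\mathcal H\to\mathbb R^{E_2},\qquad \mathsf AS=\Pi\,(a_e(S))_{e\in E_2}.$$
By (8), $\mathsf A^*\mathsf A\succeq c\gamma I$. By (9) and (10), each coordinate of $\mathsf A$ has squared norm at most $C/L$ for body senders and $C/K$ for point senders. Therefore
$$S^e=(\mathsf A^*\mathsf A)^{-1}\mathsf A^*\mathbf 1_e$$
satisfies $[S^e]^2\le C/(\gamma^2L)$ or $[S^e]^2\le C/(\gamma^2K)$, respectively. For $e\in E_2$, set
$$\eta_e=-\sum_{u:\beta_u=1}R_u(S^e).$$
Since $\mathsf A^*\Pi=\mathsf A^*$, every field satisfies $\sum_{e\in E_2}a_e(S)S^e=S$ in $\mathcal H$. It follows that
$$\sum_{e\in E_2}\eta_ea_e(S)=-\sum_{e\in E_1}\omega^0_ea_e(S).$$

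Now condition also on the labels and on the positions of the ports labeled $2$. This determines $S^e$, and also determines whether (8) holds for $E_2$. The terms defining $\eta_e$ are then independent, and are centered by (11). Apply (12) to a representative of $S^e$ of minimal norm. Since $K\ge\ell^3L^2$, the squared bounds on these terms sum to at most $C/(\gamma^2L)$ in both cases. By the scalar Hoeffding inequality, it is likely that
$$|\eta_e|\le C\varepsilon/\gamma=o(\gamma). \tag{13}$$

Define $\eta$ on $E_1$ by exchanging the labels. The weights $\omega=\omega^0+\eta$ are bounded and satisfy condition 2 exactly.

**Step 4: positivity.** For $f\in\mathcal F$, put $N(f)=\sum_hd_h|g_h|^2$. Then $N(f)\ge c|f|^2$. By (13),
$$|\mathcal E_\omega-\mathcal E_{\omega^0}|\le o(\gamma)N.$$
It remains to show that $\mathcal E_{\omega^0}\ge c\gamma N$ on a subspace of codimension at most $r$.

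For body senders, put $z_i=g_i$. The edge terms of $\mathcal E_{\omega^0}$ are independent quadratic forms in the vectors $g_h$. They are bounded by $C(|g_i|^2+|g_j|^2)$ and have means $\langle z_i-g_j,\phi_v\rangle^2$. By Lemma B.1, (6) and (4), it is likely that $\mathcal E_{\omega^0}\ge(c\gamma-C\varepsilon)N$ on the subspace $\bar z=0$.

For point senders, put $z_i=d_i^{-1}\sum_{e\ni i}c_ef_v\phi_v$. By (5), the edges at $i$ contribute
$$d_i\big(f_u-\langle z_i,\phi_u\rangle\big)^2+Q_i',$$
where
$$Q_i'=-d_i\langle z_i,\phi_u\rangle^2+\sum_{e\ni i}c_e\langle\phi_u,\phi_v\rangle\langle g_j,\phi_u\rangle f_v.$$
The $Q_i'$ are independent quadratic forms in the receiver vectors. They satisfy
$$|Q_i'|\le C\sum_{e\ni i}|g_j|^2\le\frac CL\sum_jd_j|g_j|^2,$$
and, using (5) again,
$$\mathbb EQ_i'=\sum_{e\ni i}c_ef_v^2-d_i|z_i|^2=\sum_{e\ni i}c_e\langle z_i-g_j,\phi_v\rangle^2.$$
By Lemma B.1, (6) and (4), it is likely that on the subspace $\bar z=0$,
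$$\mathcal E_{\omega^0}\ge\sum_id_i\big(f_u-\langle z_i,\phi_u\rangle\big)^2+c\gamma\Big(\sum_id_i|z_i|^2+\sum_jd_j|g_j|^2\Big).$$
Since $|g_i|\le|f_u|$, the right side is at least $c\gamma N$. This proves condition 3, and the lemma. ∎

### B.4 Finding scaffolds

This subsection does not involve the positions. Its random choices serve only to prove existence.

**Lemma B.6.** *Let $\Lambda\ge L$. Suppose a nonempty simple bipartite graph has sides $I,J$ of size at most $n$, and has $q\ge\ell^3\Lambda\max(|I|,|J|)$ edges. Then it has a nonempty subgraph satisfying (3), with $L\le d_i\le\ell^3L$ and $\Lambda\le d_j\le\ell^3\Lambda$.*

*Proof.* At most $q/2$ edges meet a node of degree below $\ell^3\Lambda/4$. Sort the other degrees into at most $2\ell$ dyadic classes. There are $a,b\ge\ell^3\Lambda/4$ and at least $q/(8\ell^2)$ edges whose sender has degree in $[a,2a)$ and whose receiver has degree in $[b,2b)$. Restrict to these edges. They meet at most $q/a$ senders and $q/b$ receivers.

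Keep each sender with probability $p_1=100\ell^2\Lambda/b$ and each receiver with probability $p_2=100\ell^2L/a$. Among the induced edges, discard those having more than $8ap_2$ others at their sender, or more than $8bp_1$ others at their receiver. This enforces the required upper bounds on the degrees. By Markov's inequality, the expected number of remaining edges is at least $p_1p_2q/(16\ell^2)$.

Give senders mass $L$ and receivers mass $\Lambda$. The expected total mass of the kept nodes is at most $p_1p_2q/(50\ell^2)$. Thus some outcome has total mass $R$ and more than $3R$ edges.

Put $\theta=1/\log R$, so that $1/(2\ell)\le\theta\le1$. For a set $W$ of nodes, let $\mu(W)$ be its mass and $q(W)$ the number of edges it induces. Choose a nonempty set $Z$ maximizing
$$\lambda=q(Z)/\mu(Z)^{1+\theta}.$$
Since $R^\theta<3$, we have $\lambda\ge1$. For $W\subseteq Z$, let $\partial W$ count the edges between $W$ and $Z\setminus W$. Maximality gives
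$$q(W)+\partial W=q(Z)-q(Z\setminus W)\ge\lambda\mu(Z)^\theta\mu(W).$$
Taking $W$ to be a single node gives the lower bounds on the degrees.

If $\mu(W)\le\mu(Z)/2$, then also
$$q(W)\le\lambda\mu(W)^{1+\theta}\le2^{-\theta}\big(q(W)+\partial W\big).$$
Hence $\partial W\ge(\theta/4)\sum_{h\in W}d_h$. Every cut has such a side, so the graph induced on $Z$ has conductance at least $1/(8\ell)$. Cheeger's inequality [22] says that the normalized spectral gap is at least half the squared conductance. This is (3). ∎

A partition of $V$ is *admissible* if every part is a singleton or is *large*, meaning that it has at least $K$ nodes. A part $A$ *leans on* a different large part $B$ in either of two cases:

- $A$ is a singleton with at least $\ell^3$ neighbors in $B$;
- $A$ is large and is joined to $B$ by a matching of $\ell^3$ edges.

**Lemma B.7.** *Let $G$ be as in Theorem 3.1. Consider an admissible partition with $m\ge2$ parts, fewer than half of which lean on another part. Then there is a scaffold with all degrees at most $\ell^3K$ and the following properties.*

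1. *Its senders lie in distinct parts whose sizes differ by a factor of at most two. They are points if these parts are singletons, and bodies otherwise.*
2. *If its receivers are bodies, they too lie in distinct parts whose sizes differ by a factor of at most two.*

*Proof.* Every large part has at least $K$ nodes outside it. Otherwise, all other parts would be singletons leaning on it. By connectivity and König's theorem, every large part therefore has a matching of $K$ edges to its complement.

Some dyadic size class $I$ contains at least $m/(4\ell)$ non-leaning parts. If they are large, put $\Lambda=L$. If they are singletons, put $\Lambda=K$. Set
$$\Theta=4\ell^3\Lambda,\qquad D=16\ell^2\Theta^2.$$

Each part in $I$ has $D$ outgoing edges ending in distinct other parts, with distinct tails if it is large. For a large part, fewer than $\ell^3$ edges of its matching enter any one part, and
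$$K/\ell^3=\ell^{31}\ge256\ell^{30}=D.$$
For a singleton, fewer than $\ell^3$ neighbors lie in any one part, and
$$\ell^{80}/\ell^3\ge256\ell^{76}=D.$$

Call a vertex *heavy* if it is the head of at least $\Theta$ of these $D|I|$ directed edges.

- If at least half the edges have heavy heads, keep those edges. Their heads are the receivers, as points.
- Otherwise, keep one edge for each head that is not heavy. Then keep only the edges entering the most frequent dyadic size class of parts. These parts are the receivers, as bodies. At least $D|I|/(4\ell\Theta)\ge\Theta m$ edges remain.

In both cases we have a simple bipartite graph with at least $\Theta\max(|I|,|J|)$ edges.

Declare each vertex of $G$ sending or receiving at random. For some outcome, at least a quarter of the edges run from a sending vertex to a receiving vertex. Keep these edges, so that the port sets are disjoint, and apply Lemma B.6. ∎

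### B.5 Proof of Theorem 3.1

We construct a sequence of admissible partitions that depends only on $G$, starting from the partition into singletons. While there are $m\ge2$ parts, perform one of the following steps.

**Star round.** Suppose at least half the parts lean on another. Choose a target for each leaning part. Under a random red-blue coloring of the parts, the expected number of red leaning parts with blue targets is at least $m/8$. Fix a coloring that attains this, and merge each such part into its target. At most $7m/8$ parts remain, so there are at most $8\ell$ star rounds in total.

**Scaffold step.** Otherwise, take a scaffold from Lemma B.7. Merge the parts containing its senders, together with the parts containing its receivers if these are bodies. The new part is large: either it contains a large sender part, or the senders are singletons and there are at least $K$ of them.

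The process reaches $\{V\}$ in fewer than $n$ steps. Since the sequence is independent of $X$, all required anchor properties and all applications of Lemmas B.4 and B.5 hold simultaneously with probability at least $1-e^{-c\log^2n}$. Fix such an $X$. Take any $Y$, and put $\delta=\operatorname{err}(E)$.

We claim that for suitable constants $C_1,C_2\ge1$, every part $B$ satisfies
$$\operatorname{err}(B)\le C_1^{\,s}\,|B|^{C_2}\,\delta, \tag{14}$$
where $s$ is the number of star rounds performed so far. Initially this is trivial.

Consider a star round in which $A$ is merged into $B$. Lemma B.4 controls $A\cup B$ if $A$ is large. If $A$ is a singleton, Lemma B.2 does so, with its neighbors in $B$ as the anchor. For two parts merged into the same $B$, use Lemma B.2 again, with anchor $B$. The error of the new part is thus at most a constant times the maximum of $\delta$ and the errors of its constituents. Choosing $C_1$ large enough preserves (14).

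Consider a scaffold step. Let $w$ be the largest size of a merged part, and let $M=\min(|I|,|J|)$. The scaffold has no parallel edges, so $M\ge L$. Its degrees are at most $\ell^{37}$, so
$$|U|\le2\ell^{37}M\le M^5.$$
Every port set is a point or lies in a merged part. By Lemma B.5 and (2), the new part $B$ satisfies
$$\operatorname{err}(B)\le M^{C_3}C_1^{\,s}w^{C_2}\delta,$$
where $C_3$ does not depend on $C_1$ or $C_2$.

The side containing a part of size $w$ contributes at least $M$ distinct parts of size at least $w/2$. Hence $|B|\ge Mw/2$. With $C_2=2C_3$ we have $M^{C_3}\le(M/2)^{C_2}$, and (14) is preserved.

At the end, $\operatorname{err}(V)\le C_1^{8\ell}n^{C_2}\delta\le n^C\delta$. ∎

### B.6 Proof of Theorem 3.2

We use the vertex sampling theorem of [23]. If each node of a $k$-connected $n$-node graph is kept independently with probability $\alpha$, and $k\alpha^2\ge C\log n$, then the induced graph is $\Omega(k\alpha^2)$-connected with probability $1-e^{-\Omega(k\alpha^2)}$.

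Thus the selected set $V'$ likely induces an $\ell^{80}$-connected graph. By the Chernoff bound, it is also likely that every node $u$ has a set $W_u$ of $\ell^3$ selected neighbors. Condition on the selection and draw the selected positions. With the stated probability, Theorem 3.1 holds for $G[V']$ and every $W_u$ is an anchor.

For $u\notin V'$, Lemma B.2 with anchor $W_u$ controls all pairs $(u,v)$ with $v\in V'$, at the cost of a factor $C|\phi_u|$. A second application with the same anchor controls pairs with $v\notin V'$, at the cost of a further factor $C|\phi_u||\phi_v|$. These last steps hold for arbitrary unselected positions. ∎

### B.7 Proof of Corollary 4.1

Each node stores the sorted list of its incident lengths, rounded to $b=\lceil C\log(n/\xi)\rceil$ binary places. The readout orders these lists lexicographically, which makes it permutation invariant.

Given two distinct edges, one has an endpoint outside the other. Conditional on all remaining positions, its length has a density bounded by a constant. A union bound shows that, with probability $1-O(n^{-12})$, all edge lengths differ by at least $n^{-16}$. Each rounded length then occurs in exactly two lists, and this recovers the graph.

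The readout solves (SDP) with the rounded data, whose squared lengths have error at most $\delta=C2^{-b}$. The feasible set has explicit inner and outer balls. Hence the ellipsoid method [24] finds a feasible $Z$ with value within $\delta$ of the optimum, in time polynomial in $n$ and $b$.

The true Gram matrix is feasible and has value at most $\delta$. So $Z$ is the Gram matrix of a configuration with $\operatorname{err}(E)\le3\delta$. Theorem 3.1 gives $\operatorname{err}(V)\le3n^C\delta\le\xi$. ∎

### B.8 Proof of Theorem 5.1

Let $k=\lfloor c\log n/\log\log n\rfloor$. Take $\lfloor n/(4k)\rfloor$ disjoint copies of $K_{k,k}$, and make the remaining nodes a clique. In each copy, with sides $\{a_i\}$ and $\{b_j\}$, join each $a_i$ to its own clique node $w_i$. No clique node is used twice.

After deleting fewer than $k$ nodes, each copy remains connected and retains an edge to the clique. The graph is therefore $k$-connected.

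Let $\mathbf e$ be the first coordinate vector, and let $\kappa=c'/\sqrt k$ for a small constant $c'$. Call a copy *clustered* if its nodes $w_i$, $a_i$ and $b_j$ lie within $\kappa$ of $0$, $\mathbf e/2$ and $3\mathbf e/2$, respectively. This has probability at least $e^{-Ck\log k}$, which is at least $n^{-1/2}$ when $c$ is small. The copies are independent, so some copy is clustered with probability tending to one.

Move only the nodes $a_i,b_j$ of that copy. Let $\mathbf f_0,\ldots,\mathbf f_k$ be orthonormal vectors orthogonal to $\mathbb R^d$. Put
$$\rho_i=|x_{a_i}-x_{w_i}|,\qquad t_{ij}=\frac{3/4+|x_{w_i}|^2+\rho_i^2-|x_{a_i}-x_{b_j}|^2}{2\rho_i}.$$
Clustering gives $\rho_i=1/2+O(\kappa)$ and $t_{ij}=O(\kappa)$, so $\sum_it_{ij}^2<3/4$. Define
$$y_{a_i}=x_{w_i}+\rho_i\mathbf f_i,\qquad y_{b_j}=\sum_it_{ij}\mathbf f_i+\Big(\frac34-\sum_it_{ij}^2\Big)^{1/2}\mathbf f_0.$$
Then $|y_{a_i}-x_{w_i}|=\rho_i$, and
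$$|y_{a_i}-y_{b_j}|^2=|x_{w_i}|^2+\rho_i^2+\tfrac34-2\rho_it_{ij}=|x_{a_i}-x_{b_j}|^2.$$
Every edge length is preserved. However, $|y_{a_1}-y_{a_2}|>1/2$, whereas $|x_{a_1}-x_{a_2}|\le2\kappa$. ∎

## References

1. Y. Sverdlov. *Improving fine-grained expressivity of graph neural networks.* PhD thesis, Technion, 2026. arXiv:2611.20020.
2. Y. Sverdlov and N. Dym. On the expressive power of sparse geometric MPNNs. *ICLR*, 2025.
3. S. Villányi. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. arXiv:2312.02028.
4. J. B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. *Allerton Conference*, 1979.
5. A. M.-C. So and Y. Ye. Theory of semidefinite programming for sensor network localization. *Math. Programming*, 2007.
6. R. Connelly. Rigidity and energy. *Invent. Math.*, 1982.
7. S. J. Gortler and D. P. Thurston. Characterizing the universal rigidity of generic frameworks. *Discrete Comput. Geom.*, 2014.
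8. R. Connelly, S. J. Gortler and L. Theran. Generically globally rigid graphs have generic universally rigid frameworks. *Combinatorica*, 2020.
9. R. Connelly and S. J. Gortler. Universal rigidity of complete bipartite graphs. *Discrete Comput. Geom.*, 2017.
10. A. Javanmard and A. Montanari. Localization from incomplete noisy distance measurements. *Found. Comput. Math.*, 2013.
11. E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
12. D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 2011.
13. A. Tasissa and R. Lai. Exact reconstruction of Euclidean distance geometry problem using low-rank matrix completion. *IEEE Trans. Inform. Theory*, 2019.
14. S. Bhojanapalli and P. Jain. Universal matrix completion. *ICML*, 2014.
15. M. Krivelevich, A. Lew and P. Michaeli. Rigidity of expanders and pseudorandom graphs. arXiv:2608.21058.
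16. S. Dewar, A. Nixon and B. Smith. The number of realisations of a random graph. arXiv:2605.18487.
17. R. Connelly, S. J. Gortler and L. Theran. Reconstruction in one dimension from unlabeled Euclidean lengths. *Combinatorica*, 2024.
18. R. Connelly, T. Jordán and W. Whiteley. Generic global rigidity of body-bar frameworks. *J. Combin. Theory Ser. B*, 2013.
19. J. Komlós and E. Szemerédi. Topological cliques in graphs II. *Combin. Probab. Comput.*, 1996.
20. M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*, 2017.
21. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
22. F. Chung. *Spectral Graph Theory.* AMS, 1997.
23. K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler and F. Kuhn. Tight bounds on vertex connectivity under sampling. *ACM Trans. Algorithms*, 2017.
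24. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
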